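# The Sample Complexity of Polynomial Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a concept class of finite Vapnik–Chervonenkis dimension $d$ in which consistent hypotheses can be found in polynomial time. Unions, intersections, and general Boolean combinations of $s$ concepts from $C$ are known to be polynomially learnable. It is determined here how many additional examples the restriction to polynomial time costs. For unions it costs only a constant factor if the form of the hypothesis is unrestricted. If the hypothesis must be a union, the worst-case cost is a factor $\Theta(\log(1/\epsilon))$ unless **RP** = **NP**, and the greedy set cover algorithm is optimal. For Boolean circuits over $C$, assuming one-way functions and a mild condition on the encoding of points, the sample size is proportional to $1/\epsilon$ times the largest number of cells that $s$ concepts can form. This number can be of order $s^{2^d-1}$, although $O(ds\log s/\epsilon)$ examples suffice when time is unlimited.

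Categories and Subject Descriptors: F.2.2 **[Analysis of Algorithms and Problem Complexity]**: Nonnumerical Algorithms and Problems; I.2.6 **[Artificial Intelligence]**: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Computational sample complexity, dual shatter function, Occam's razor, proper learning, set cover

## 1. *Introduction*

Blumer, Ehrenfeucht, Haussler, and Warmuth [4] proved a closure theorem for feasible learning. If a class $C$ has finite VC dimension $d$ and a polynomial hypothesis finder, then the class $\mathbf U(C)$ of finite unions and the class $\mathbf I(C)$ of finite intersections are polynomially learnable [4, Theorem 3.2.4]. A smallest consistent union is NP-hard to find, so their algorithm accepts a greedy cover, and its sample bound is correspondingly larger.

In this paper we ask whether this loss is real. *When concepts from $C$ are combined, how many more examples does a polynomial-time learner need than a learner with unlimited time?* The hardness of approximating set cover does not settle this, since a learner is judged by the error of its hypothesis and not by its size.

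The answers are given below, up to constant factors. Here $s$ is the complexity of the target, the confidence is fixed, and the error $\epsilon$ is small but at least $1/s$. We write $v(s)$ for the VC dimension of the unions of $s$ concepts, and $\Pi^*_C(s)$ for the largest number of cells into which $s$ concepts divide the domain.

| Target | Hypothesis | Unlimited time | Polynomial time |
|---|---|---|---|
| union | arbitrary | $v(s)/\epsilon$ | $v(s)/\epsilon$, for each $C$ |
| union | union | at most $ds\log s/\epsilon$ | $ds\log s\,\log(1/\epsilon)/\epsilon$, for the worst $C$ |
| Boolean circuit | arbitrary | at most $ds\log s/\epsilon$ | $\Pi^*_C(s)/\epsilon$, for each succinct $C$ |

In Section 2 we treat the first line, which follows readily from the optimal boosting theorem of Larsen and Ritzert [27]. Using an idea of Bousquet, Hanneke, Moran, and Zhivotovskiy [5], we show that for the rectangles and half-spaces considered in [4] the same sample size is achieved by hypotheses of the same form as the target (Theorem 2.1).

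In Section 3 we show that this fails for general $C$ (Theorem 3.1). Unless **RP** = **NP**, no polynomial-time algorithm that outputs unions improves on the greedy algorithm by more than an absolute constant factor. The bound is tight in $d$, $s$, and $\epsilon$ together. Pitt and Valiant [30] used NP-hardness to show that certain classes are not properly polynomially learnable at all. Here it determines the sample complexity of a class that is.

In Section 4 we turn to the closure $\mathbf A(C)$ under all Boolean operations. Its polynomial learnability was left open in [4]. It was proved by Bshouty, Goldman, Mathias, Suri, and Tamaki [6], who fit $m$ examples by a Boolean function of $O(s\log m)$ concepts. We show that the sample complexity of polynomial-time learning is characterized by a combinatorial parameter, and that this parameter is the dual shatter function $\Pi^*_C$ rather than the VC dimension (Theorem 4.1).

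Gaps between the two kinds of sample complexity were first exhibited by Decatur, Goldreich, and Ron [10] and Servedio [31], under cryptographic assumptions. Daniely, Linial, and Shalev-Shwartz [9] found one for half-spaces over sparse vectors, and Blanc, Koch, Strassle, and Tan [3] obtained gaps from the worst-case hardness of **NP**. These results concern particular classes. Theorems 2.1 and 4.1 give matching bounds class by class. Some complexity assumption is unavoidable, because both of our gaps disappear if **RP** = **NP**.

The proofs of the main lemmas are in the Appendix. Section A1 treats voting, Section A2 the two constructions behind Theorem 3.1, and Section A3 the cells of a family of concepts.

*Notation.* $I_c$ is the indicator function of $c$, and $\Pi_C(S)=\{c\cap S:c\in C\}$ is the set of *traces* of $C$ on $S$. $C_s$ is the class of unions of $s$ concepts of $C$, not necessarily distinct. A set *separates* two points if it contains exactly one of them. We use "log" for base 2 and "ln" for base $e$.

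## 2. *Learning Unions with the Optimal Sample Size*

*Definitions.* The domain $X$ is a set of binary strings. In geometric examples, points and coefficients are rational. A *base class* is an infinite class $C\subseteq 2^X$ of finite VC dimension $d$, with a representation that can be recognized and evaluated in polynomial time, and with a *polynomial hypothesis finder*. This is a polynomial-time algorithm that maps each sample of a concept of $C$ to a consistent concept of $C$. For such a class, the traces on a finite set can be listed in polynomial time, together with concepts realizing them [4, Lemma 3.2.2]. The *size* of $c\in\mathbf U(C)$ is the least $s$ with $c\in C_s$, and similarly for $\mathbf I(C)$.

A *polynomial learner* is a randomized polynomial-time algorithm whose input is a sample and integers $s$, $1/\epsilon\ge2$, $1/\delta\ge2$ in unary. It outputs a hypothesis in some representation that can be evaluated in polynomial time. Its *sample complexity* $m(\epsilon,\delta,s)$ is the least $m$ with the following property: for every target $c$ of size at most $s$ and every distribution $P$, given $m$ independent examples, it returns $h$ with $P(h\,\Delta\,c)\le\epsilon$ with probability at least $1-\delta$.

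A learner for $\mathbf U(C)$ is *proper* if it outputs a list of concepts of $C$ whose union is its hypothesis, and similarly for $\mathbf I(C)$. As in [4], the list may be longer than $s$.

For small $\epsilon$ and $\delta$, any learner for $\mathbf U(C)$ needs $\Omega((v(s)+\log(1/\delta))/\epsilon)$ examples, whatever its running time [13].

**THEOREM 2.1.** *Let $C$ be a base class.*

(i) *$\mathbf U(C)$ has a polynomial learner with sample complexity $O((v(s)+\log(1/\delta))/\epsilon)$. So does $\mathbf I(C)$, with $v(s)$ defined by intersections.*

(ii) *Fix $n$ and $k$. With a constant depending on $n$ and $k$, the same bound is attained by a proper polynomial learner for unions of axis-parallel rectangles in $E^n$, and for unions or intersections of the regions $p(x)\ge0$ and $p(x)>0$, where $p$ has degree at most $k$.*

*Definition.* A *$\theta$-fitter* with hypothesis spaces $H_s$ takes $s$, a sample of a target of size at most $s$, and a probability distribution on the sample. In expected polynomial time it returns a member of $H_s$ with error at most $\theta$ under that distribution. A *vote* over $H_s$ is the average of the indicator functions of a finite list of members of $H_s$.

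**LEMMA 2.2.** *Fix $0<\theta\le1/10$. Suppose there is a $\theta$-fitter for which $H_s$ has VC dimension at most $d_s$, where $d_s\ge1$. Then from $O_\theta((d_s+\log(1/\delta))/\epsilon)$ examples one can compute in polynomial time a vote $f$ over $H_s$ such that, with probability at least $1-\delta$,*
$$P\{x:|f(x)-I_c(x)|>4\theta\}\le\epsilon .$$

The proof, which follows Hanneke [17] and [27], is in Section A1. When the displayed inequality holds, every set $h$ with
$$\{f\ge1-4\theta\}\subseteq h\subseteq\{f>4\theta\}\tag{1}$$
has error at most $\epsilon$.

PROOF OF THEOREM 2.1. Among the traces that contain no negative example, repeatedly choose one that covers the greatest weight of uncovered positive examples. Some $s$ such traces cover all positive examples, so each step multiplies the uncovered weight by at most $1-1/s$. Taking $ls$ steps, where $l=\lceil\ln(1/\theta)\rceil$, gives a $\theta$-fitter with $H_s=C_{ls}$. By [4, Lemma 3.2.3], applied to $C_s$, the VC dimension of $H_s$ is at most $2v(s)\,l\log(3l)$. Take $\theta=1/10$ and $h=\{f\ge1/2\}$. This proves (i) for unions, and complementation gives it for intersections.

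For rectangles, let the fitter use closed ones. Their bounding hyperplanes form a grid with polynomially many faces. The set $\{f\ge1/2\}$ is closed and bounded, so it is a union of closed grid faces, each of which is a rectangle.

For intersections of half-spaces, let the fitter use closed half-spaces, which realize all traces. Put $\theta=1/(4n+12)$. Then $f$ is a vote of closed convex polyhedra, defined on all of $E^n$. Let $F=\{f\ge1-4\theta\}$, and let $h$ be the closed convex hull of $F$.

By Carathéodory's theorem, a point $x$ of the convex hull is a convex combination of $n+1$ points of $F$. Each of these is missed by at most a fraction $4\theta$ of the polyhedra. Hence
$$f(x)\ge1-4\theta(n+1)>4\theta .$$
The first inequality extends to the closure, because the polyhedra are closed. Thus (1) holds. The set $F$ is a union of closed faces of a hyperplane arrangement, and $h$ is the polyhedron generated by the points and rays that generate these faces. In fixed dimension, its defining half-spaces can be computed in polynomial time.

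Unions of half-spaces follow by complementation. For degree $k$, map each point to its vector of monomials, form the hull in that space, and pull it back. □

*Example 2.1.* Convex $s$-gons have $v(s)=2s+1$. They can therefore be learned by convex polygons in polynomial time from $O((s+\log(1/\delta))/\epsilon)$ examples, without the factor $\log(1/\epsilon)$ of [4, Example 3.2.2]. The same holds for polyhedra with $s$ facets in $E^3$, where $v(s)=O(s)$ [12]. In any fixed higher dimension, $s$ is replaced by $s\log s$, and this is necessary [8].

## 3. *Proper Learning and the Greedy Algorithm*

For a general base class there may be no union satisfying (1). We now show that the loss incurred by the greedy algorithm can then be unavoidable. The constants in the following theorem are absolute.

**THEOREM 3.1.**

(i) *For every base class $C$, the greedy algorithm, stopped after $\lceil s\ln(2/\epsilon)\rceil$ steps, is a proper polynomial learner for $\mathbf U(C)$ with sample complexity*
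$$O\Big(\frac{ds}{\epsilon}\log\frac s\epsilon\,\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\Big).$$

(ii) *A proper learner with unlimited time attains this bound without the factor $\log(1/\epsilon)$. If* **RP** = **NP**, *so does a proper polynomial learner.*

(iii) *Suppose* **RP** ≠ **NP**. *There are $a,\epsilon_0>0$ such that for every $d\ge22$ some base class $C$ of VC dimension at most $d$ has the following property. For every proper polynomial learner for $\mathbf U(C)$, there are infinitely many $s$ such that*
$$m(\epsilon,\tfrac14,s)\ge a\,\frac{ds}{\epsilon}\,\log s\,\log\frac1\epsilon\qquad\text{whenever }\ \frac1s\le\epsilon\le\epsilon_0 .$$

PROOF OF (i) AND (ii). After $s'=\lceil s\ln(2/\epsilon)\rceil$ steps, the greedy hypothesis lies in $C_{s'}$ and errs on at most a fraction $\epsilon/2$ of the sample. On $2m\ge d$ points, $C_{s'}$ has at most $(2em/d)^{ds'}$ traces. By [4, Theorem A3.1(i)] with $\gamma=1/2$, the probability that the error exceeds $\epsilon$ is at most
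$$8\,(2em/d)^{ds'}e^{-\epsilon m/16}.$$
This is at most $\delta$ for some $m=O((ds'\log(s'/\epsilon)+\log(1/\delta))/\epsilon)$, proving (i). For (ii), use a cover by $s'=s$ traces. Once the traces are listed, finding such a cover is an **NP** search problem. □

For (iii) we must turn excess size into excess error. We attach a hyperplane over a finite field to every set of a hard covering problem. The hyperplanes of the target carry no probability, but a small sample does not reveal which ones they are. Each set that the learner uses then adds to its error.

*Definition.* A *table* $G$ is a finite set $V$ with a list of subsets $a_1,\dots,a_p$ such that any two points of $V$ lie together in at most two sets of the list.

Put $k=d-6\ge16$. For each table $G$ and each prime $q$ with $q^2\ge p$, identify the indices $1,\dots,p$ with the first $p$ elements of $\mathbf F_q^2$. The *block* of $(G,q)$ is the disjoint union of $V$ and
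$$J=\mathbf F_q^k\times\mathbf F_q^2\times\mathbf F_q .$$
For $\alpha\in\mathbf F_q^k$ and $\beta\in\mathbf F_q$, call
$$g=\{(z,u,y)\in J:\ y=\alpha\cdot z+i\cdot u+\beta\}$$
a *hyperplane of index $i$*. Let $X$ be the disjoint union of all blocks. Let $C$ consist of $\varnothing$ and all sets $a_i\cup g$, where $g$ has index $i$ and belongs to the same block as $a_i$. The name of a point or of a nonempty concept includes $G$, and $q$ in unary. We write $\mu$ for the uniform distribution on $J$.

This is a base class. If a sample has no positive example, the hypothesis finder returns $\varnothing$. Otherwise it tries the $pq^{k+1}$ concepts of the relevant block.

To bound the VC dimension, note that a shattered set lies in one block. It has at most three points in $V$, since among four shattered points any two lie together in four of the $a_i$. Each of its points in $J$ imposes a linear equation on $(\alpha,i,\beta)$. These equations are consistent, and none is implied by the others, so there are at most $k+3$ of them. The VC dimension is thus at most $k+6=d$.

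*Definition.* A *label cover instance* of size $n$ has a bipartite multigraph with edge set $E$ and an alphabet $\Sigma$, where $|E|,|\Sigma|\le n$. Each edge $e=(u,v)$ carries a partial map $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $v$. The *value* is the largest fraction of edges that a labeling can satisfy.

Dinur and Steurer [11] proved that it is NP-hard to distinguish value 1 from value at most $(\log n)^{-3}$. The next two lemmas are proved in Section A2.

**LEMMA 3.2.** *Given a label cover instance of size $n$, put $s=2|E|n^{10}$ and $p=|\Sigma|s$. For any integer $1\le t\le(\log s)/80$, one can generate in randomized polynomial time a set $V$ with $p$ subsets such that:*

(i) *they form a table with probability $1-o(1)$ as $n\to\infty$;*

(ii) *if the value is 1, then some $s$ of the subsets cover $V$;*

(iii) *if the value is at most $(\log n)^{-3}$ and $n$ is large, then with probability at least $1-e^{-p}$, every choice of at most $ts$ subsets leaves at least $2^{-8t-2}|V|$ points uncovered.*

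**LEMMA 3.3.** *Fix $k\ge16$. For each of $s\le q/2$ given indices, choose a hyperplane of that index uniformly and independently, and let $Z$ be their union. Then draw $m\le(k/16)\,q\ln q$ independent uniform points of $J-Z$. The resulting distribution on $J^m$ has total variation distance $o(1)$ from $\mu^m$ as $q\to\infty$.*

PROOF OF THEOREM 3.1(iii). Let $\epsilon_0=2^{-640}$. For $1/s\le\epsilon\le\epsilon_0$, put $t=\lfloor\log(1/\epsilon)/80\rfloor\ge8$. Let $q$ be the least prime with
$$8\epsilon\le ts/q\le16\epsilon,\tag{2}$$
which exists by Bertrand's postulate. Put $M=(k/16)\,q\ln q$. Since $q\ge s$ and $k\ge d/2$, we have $M\ge a(ds/\epsilon)\log s\log(1/\epsilon)$ for an absolute constant $a>0$.

Suppose that for some proper polynomial learner, and for every large $s$, some $\epsilon$ in this range has $m(\epsilon,\frac14,s)\le M$. We use the learner to decide label cover.

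Given an instance, take $s$ as in Lemma 3.2. For each integer $1/\epsilon$ between $1/\epsilon_0$ and $s$, do the following.

(1) Generate the set system $G$ of Lemma 3.2. If it is not a table, go to the next $\epsilon$. Otherwise $(G,q)$ has a block, since $p\le s^2\le q^2$.

(2) For each $m\le M$, run the learner, within its time bound, on $m$ independent examples from this block. Each example is, with equal probability, a uniform point of $V$ labeled 1 or a uniform point of $J$ labeled 0.

(3) Accept if some hypothesis uses fewer than $ts$ distinct indices from this block and covers at least $(1-2\epsilon)|V|$ points of $V$.

This takes polynomial time. If the value is at most $(\log n)^{-3}$, then since $2\epsilon<2^{-8t-2}$, Lemma 3.2(iii) bounds the probability of acceptance by $se^{-p}=o(1)$.

Now let the value be 1. Consider the promised $\epsilon$ and $m=m(\epsilon,\frac14,s)$, and assume that $G$ is a table. Take $s$ sets covering $V$, and give each a random hyperplane of its index. Their union $c=V\cup Z$ is a target of size at most $s$. Let $P$ be the equal mixture of the uniform distributions on $V$ and on $J-Z$.

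For every $Z$, the learner, given $m$ examples of $c$ from $P$, returns a hypothesis $h$ of error at most $\epsilon$ with probability at least $3/4$. Such an $h$ covers at least $(1-2\epsilon)|V|$ points of $V$. By (2) it also satisfies
$$\mu(h\cap J)\le2\epsilon+\mu(Z)\le2\epsilon+s/q\le4\epsilon .$$
On the other hand, each hyperplane has measure $1/q$, and two of different indices meet in measure $1/q^2$. If $h$ used $ts$ distinct indices, we would have
$$\mu(h\cap J)\ge\frac{ts}{q}-\frac12\Big(\frac{ts}{q}\Big)^2\ge8\epsilon(1-8\epsilon)>4\epsilon .$$
So $h$ passes the test in step (3).

That test does not refer to $Z$. By Lemma 3.3, the distribution of this sample, averaged over $Z$, is within $o(1)$ of the one used in step (2). The procedure therefore accepts with probability at least $3/4-o(1)$. It follows that **NP** ⊆ **BPP**, which implies **RP** = **NP** [24]. □

For this class and $1/s\le\epsilon\le\epsilon_0$, a sample of size $O(ds\log s/\epsilon)$ is enough for a proper learner, by Theorem 3.1(ii). It is also enough for a polynomial learner, by Theorem 2.1(i). The additional factor appears only when both are required.

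## 4. *Boolean Combinations and the Dual Shatter Function*

*Definition.* A *circuit* over $C$ is a sequence of sets, each of which is a concept of $C$, the complement of an earlier set, or the union or intersection of two earlier sets. The *size* of $c\in\mathbf A(C)$ is the length of a shortest circuit ending in $c$. The measure proposed in [4] is the length of a shortest expression, which we treat in Theorem 4.5.

Circuits of size $s\ge2$ have at most $(3s^2+(em/d)^d)^s$ traces on $m\ge d$ points. Their VC dimension is therefore $O(ds\log s)$. Using exhaustive search as the fitter in Lemma 2.2 shows that $O((ds\log s+\log(1/\delta))/\epsilon)$ examples suffice with unlimited time. If **RP** = **NP**, the search takes expected polynomial time.

*Definition.* Given concepts $c_1,\dots,c_s$, the *signature* of $x$ is $(I_{c_1}(x),\dots,I_{c_s}(x))$. A *cell* is the set of all points having the same signature as a given point. The *dual shatter function* $\Pi^*_C(s)$ is the largest number of cells formed by $s$ concepts of $C$. By $B_s$ we denote the class of all Boolean functions of $s$ concepts, that is, of all unions of such cells.

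We call $C$ *succinct* if for every $s$ some $s$ concepts form $\Omega(\Pi^*_C(s))$ cells that contain points of length polynomial in $s$. Some condition of this kind is needed for a lower bound, since padding the points would give the learner as much time as it wants.

Put $D=2^{d+1}$. By Assouad's theorem [2], any set of signatures, viewed as a family of subsets of $\{1,\dots,s\}$, has VC dimension less than $D$. In particular, $\Pi^*_C(s)\le s^D+1$. Constants in this section may depend on $C$.

**THEOREM 4.1.** *Let $C$ be a base class.*

(i) *$\mathbf A(C)$ has a polynomial learner, with hypotheses in $\mathbf A(C)$, whose sample complexity is*
$$O\Big(\frac{\Pi^*_C(s)+\log(1/\delta)}{\epsilon}\Big).$$

(ii) *Suppose that $C$ is succinct, and that there are one-way functions secure against polynomial-size circuits. Then there is $a>0$ such that every polynomial learner for $\mathbf A(C)$, whatever its hypothesis space, satisfies*
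$$m(\epsilon,\tfrac14,s)\ge a\,\frac{\Pi^*_C(s)}{\epsilon}$$
*for all sufficiently large $s$ and all $1/s\le\epsilon\le1/8$.*

The learner in (i) works for every target in $B_s$. Thus, in polynomial time, knowing that the $s$ concepts are combined by a small circuit is worth at most a constant factor in sample size.

We need two lemmas, proved in Section A3. The first is the main step of Haussler's packing theorem [19].

**LEMMA 4.2.** *Let $Q$ and $\nu$ be finitely supported distributions on $X$ and $C$. Draw $c_1,\dots,c_{t+1}$ independently from $\nu$ and $x$ from $Q$. Draw $x'$ from $Q$ conditioned on the cell of $c_1,\dots,c_t$ that contains $x$. Then $c_{t+1}$ separates $x$ and $x'$ with probability at most $2D/(t+1)$.*

**LEMMA 4.3.** (i) *$\Pi^*_C(ls)\le(2l)^D\,\Pi^*_C(s)$ for all integers $l\ge1$ and $s\ge2D$.*

(ii) *The VC dimension of $B_t$ is at most $2\,\Pi^*_C(8Dt)$.*

PROOF OF THEOREM 4.1(i). We construct a $\frac1{10}$-fitter with $H_s=B_t$, where $t=40Ds$. Let $Q$ be the given distribution on the sample. If all labels agree, return a constant.

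Otherwise, use linear programming to give the traces nonnegative weights, of total at most $s$, so that each pair of oppositely labeled points is separated by traces of total weight at least 1. This is feasible, because we may give weight 1 to each concept occurring in the target. Normalize the weights to a distribution $\nu$ on concepts realizing the traces. Draw $t$ concepts from $\nu$. Label each of their cells by its majority label under $Q$, using 0 for cells without sample points.

A concept drawn from $\nu$ separates any oppositely labeled pair with probability at least $1/s$. Hence the points $x,x'$ of Lemma 4.2 have opposite labels with probability at most $2Ds/t=1/20$. Since $\min(p,1-p)\le2p(1-p)$, the expected error of the majority labeling is also at most $1/20$. By Markov's inequality, the error is at most $1/10$ with probability at least $1/2$. Repeat the drawing until this happens.

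By Lemma 4.3, $B_t$ has VC dimension $O(\Pi^*_C(s))$. Apply Lemma 2.2 and output $\{f\ge1/2\}$. Each member of the vote is a union of at most $m$ cells, and majority has explicit formulas of polynomial size. The output can thus be written as an expression of polynomial length. □

For the lower bound, recall that one-way functions yield *pseudorandom functions* [16, 18]. These are functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, computed by circuits of size $\lambda^b$ for a constant $b$. For a random key $\kappa$, no oracle circuit of size polynomial in $\lambda$ distinguishes $F_\kappa$ from a uniformly random function with constant advantage, once $\lambda$ is large.

Their use against learning goes back to [16]; see also [22]. Below we compose them with a hash function of linear size, as in the work of Ishai, Kushilevitz, Ostrovsky, and Sahai [21].

**LEMMA 4.4.** *Fix $0<\zeta<1$ and put $\lambda=\lfloor s^\zeta\rfloor$. Suppose that for each large $s$ there are $N\ge2$ points, of total length polynomial in $s$, and an injection $\phi$ from these points into $\{0,1\}^\lambda$. Suppose also that each $F_\kappa\circ\phi$ agrees on these points with a target of size at most $s$. Then every polynomial learner has*
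$$m(\epsilon,\tfrac14,s)>\frac{N-1}{64\epsilon}$$
*for all large $s$ and all $1/s\le\epsilon\le1/8$.*

PROOF. Give one point probability $1-8\epsilon$, and spread the rest uniformly over the other points, which we call light. Suppose $m=m(\epsilon,\frac14,s)\le(N-1)/(64\epsilon)$. Given an oracle $F$, run the learner on $m$ examples labeled by $F\circ\phi$. Then test its hypothesis on a uniformly chosen light point.

The test point occurs in the sample with probability at most $1/8$. If $F$ is uniformly random, the test therefore fails with probability at least $7/16$. If $F=F_\kappa$, then with probability at least $3/4$ the hypothesis errs on at most $1/8$ of the light points. The test then fails with probability at most $\frac14+\frac34\cdot\frac18=\frac{11}{32}$.

With the points, their images, $s$, $\epsilon$, and $m$ built in, this is a distinguisher of size polynomial in $\lambda$ with advantage $3/32$. It can exist for only finitely many $s$. □

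PROOF OF THEOREM 4.1(ii). Take $\zeta=1/(2b)$, fix an integer $r>2D/\zeta$, and put $s'=\lfloor s/(20r)\rfloor$. By succinctness and Lemma 4.3(i), there are $s'$ concepts and $N=\Omega(\Pi^*_C(s))$ points of polynomial length with distinct signatures.

Form $r$ groups of $\lfloor\lambda/r\rfloor$ output bits, and set any remaining bits to 0. Assign each of the $s'$ concepts, independently, to one random bit in each group. At a point $x$, let each bit of $\phi(x)$ be the parity of the number of assigned concepts that contain $x$.

Consider two of the points and a concept separating them. Once all other assignments in a group are fixed, at most one assignment of this concept makes the points agree on that group. Hence $\phi$ fails to be injective with probability at most $N^2\lfloor\lambda/r\rfloor^{-r}$. This is less than 1 for large $s$, since $N\le s^D+1$. Fix an injective $\phi$.

A symmetric difference takes four operations. So $F_\kappa\circ\phi$ has a circuit over $C$ of size at most $s'+4rs'+O(\sqrt s)\le s$. Lemma 4.4 completes the proof. □

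*Example 4.1.* For half-spaces or axis-parallel rectangles in $E^n$, we have $\Pi^*_C(s)=\Theta(s^n)$, and integer grids show that these classes are succinct. Regions built from them in $s$ steps therefore need $\Theta(s^n/\epsilon)$ examples in polynomial time, compared with $O(s\log s/\epsilon)$ in unlimited time.

*Example 4.2.* Let $n=2^d-1$, let $X=\mathbf Z^n$, and let $C$ consist of the sets $\{x:x_j=i\}$. Each point belongs to exactly $n$ concepts. A point of a shattered set of size $d+1$ would belong to at least $2^d$, so the VC dimension is at most $d$. The class is succinct, and $\Pi^*_C(s)=\Theta(s^{2^d-1})$. By contrast, unions of a fixed number of intervals have $\Pi^*_C(s)=\Theta(s)$, however large their VC dimension. So the VC dimension does not determine the degree of the polynomial.

The upper bound of Theorem 4.1 also holds when complexity is measured by expression length, because an expression is a circuit. For a lower bound we assume that the functions $F_\kappa$ have *formulas* of size $\lambda^b$. Naor and Reingold [29] construct such functions from the decisional Diffie–Hellman assumption.

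**THEOREM 4.5.** *Assume that such pseudorandom functions exist. Measure targets by expression length, and fix $\eta>0$ and a polynomial learner. For all large $s$ and all $1/s\le\epsilon\le1/8$:*

(i) *$m(\epsilon,\frac14,s)\ge s^{-\eta}\,\Pi^*_C(s)/\epsilon$ for the classes of Examples 4.1 and 4.2;*

(ii) *the same holds for every succinct base class if expressions may use symmetric difference;*

(iii) *$m(\epsilon,\frac14,s)\ge s^{-\eta}\,\Pi^*_C(\lfloor\sqrt s\rfloor)/\epsilon$ for every succinct base class if they may not.*

PROOF. Take $\zeta$ small and put $L=\lfloor s^{1-2b\zeta}\rfloor$. If each bit of $\phi$ has an expression of length $O(L)$, then $F_\kappa\circ\phi$ has one of length $O(L\lambda^b)\le s$, and Lemma 4.4 applies.

For (i), use the $L^n$ points of $\{1,\dots,L\}^n$, and let $\phi$ list the coordinates in binary. On these points each bit is a union of at most $L$ sets $\{x_j=i\}$, each expressed by one or two concepts.

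For (ii), use the hash function from the previous proof with $s'=L$. For (iii), use it with $s'=\lfloor\sqrt L\rfloor$, since a parity of $s'$ sets has an expression of length $O(s'^2)$.

In each case the number of points is within a factor $s^{O(\zeta)}$ of the stated value of $\Pi^*_C$, by Lemma 4.3(i). It remains to choose $\zeta$ small in terms of $\eta$. □

## 5. *Summary and Open Problems*

The cost of polynomial time, counted in examples, depends on the closure operation and on the form of the hypothesis. For unions it is a constant factor. For unions learned by unions it is, in the worst case, the factor $\log(1/\epsilon)$ lost by the greedy algorithm. For Boolean circuits it replaces the VC dimension of the target class by the dual shatter function of the base class. The following questions remain.

(1) For expressions without symmetric difference over a general base class, Theorem 4.5(iii) does not match Theorem 4.1(i). What is the right parameter?

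(2) The class of Theorem 3.1(iii) was constructed for the purpose. Does the same bound hold for hyperplanes over finite fields alone?

(3) What is the cost of a single alternation, for example for unions of polyhedra with $s$ facets in total?

## *Appendix A*

### A1. *Proof of Lemma 2.2*

For a vote $f$, put $\ell_f=|f-I_c|$. This is the fraction of its members that misclassify a point. Say that $f$ *fits* a sample if $\ell_f\le2\theta$ at every sample point. Let $m$ be the total number of examples.

We first compute a vote fitting any subsample, by multiplicative weights [15]. Start with weight 1 on each point. For $T=\lceil2(\log m)/\theta\rceil$ rounds, call the fitter on the normalized weights, and double the weight of each misclassified point. The total weight grows by a factor at most $1+\theta$ in each round. So each point is misclassified at most $\log m+T\log(1+\theta)\le2\theta T$ times.

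We also use the margin bound of Koltchinskii and Panchenko [25] in the following form. There is an absolute constant $K\ge1$ such that, for any distribution $Q$, with probability at least $1-\delta$, every vote over $H_s$ that fits $n$ independent examples from $Q$ satisfies
$$Q(\ell_f>3\theta)\le\frac K\theta\sqrt{\frac{d_s+\log(1/\delta)}{n}}.\tag{3}$$

Let $r=\lceil2/\theta\rceil$. For samples $S$ and $W$ with $|S|=r2^j$, define a list $\mathcal L(S,W)$ of $r^j$ votes. If $j=0$, it consists of one vote fitting $S\cup W$. Otherwise, split $S$ into its first half $S_0$ and parts $S_1,\dots,S_r$ of size $2^{j-1}$. Then concatenate the lists
$$\mathcal L_i=\mathcal L\Big(S_0,\ W\cup\bigcup_{1\le l\le r,\ l\ne i}S_l\Big),\qquad 1\le i\le r,$$
computed with independent coins. Every vote in $\mathcal L(S,W)$ fits $W$.

Call $x$ *bad* for a list if $\ell_f(x)>3\theta$ for more than a fraction $\theta$ of its votes. Put
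$$\Lambda=d_s+\log\frac1\delta,\quad \gamma=1+\log(3r),\quad \beta=\frac{\theta}{4\gamma r},\quad K_1=2\Big(\frac{K}{\theta\beta}\Big)^2,\quad K_2=\frac{K_1}{\beta}.$$

We claim that for every fixed $W$ and every $\delta$, with probability at least $1-\delta$, the bad set of $\mathcal L(S,W)$ has probability at most $K_2\Lambda/2^j$.

This is trivial for $j=0$. For $j>0$, put $\delta'=\delta/(3r)$ and $\Lambda'=d_s+\log(1/\delta')\le\gamma\Lambda$. Let $R_i$ be the bad set of $\mathcal L_i$. By induction, with probability at least $1-\delta'$,
$$P(R_i)\le K_2\Lambda'/2^{j-1}.$$

The part $S_i$ is independent of $R_i$. Suppose that $P(R_i)\ge K_1\Lambda'/2^{j-1}$. By the Chernoff bound, $S_i$ then has at least $K_1\Lambda'/2$ points in $R_i$, except with probability $\delta'$. Apply (3) to these points, with $Q=P(\cdot\mid R_i)$. Except with a further probability $\delta'$, every vote fitting $S_i$ has $Q(\ell_f>3\theta)\le\beta$.

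All votes outside $\mathcal L_i$ fit $S_i$, and $\beta K_2=K_1$. Hence, whether or not the supposition holds,
$$P(R_i\cap\{\ell_f>3\theta\})\le K_1\Lambda'/2^{j-1}\qquad\text{for all $f$ outside }\mathcal L_i .$$
This holds for all $i$ together with probability at least $1-\delta$.

Now let $x$ belong to the bad set $R$ of the whole list. Then $x\in R_i$ for some $i$. The list $\mathcal L_i$ is only a fraction $1/r\le\theta/2$ of the whole. So at least a fraction $\theta/2$ of all votes lie outside $\mathcal L_i$ and have $\ell_f(x)>3\theta$. Integrating over $x$ and summing over $i$ gives
$$P(R)\le\frac{2r}{\theta}\cdot\frac{K_1\Lambda'}{2^{j-1}}\le\frac{K_2\Lambda}{2^j},$$
which proves the claim.

Take the largest $j$ with $r2^j\le m$, and output the average of the votes in $\mathcal L(S,\varnothing)$. Outside the bad set, it differs from $I_c$ by at most $\theta+3\theta$. There are at most $m^{\log r}$ votes, so the expected running time is polynomial. Run the procedure with $\delta/2$ in place of $\delta$, and stop it after $2/\delta$ times this polynomial bound. □

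### A2. *Proofs of Lemmas 3.2 and 3.3*

The first construction is the reduction of Lund and Yannakakis [28], with each set split at random into many pieces. Logarithmic hardness of set cover with small intersections was proved, under a stronger complexity assumption, by Kumar, Arya, and Ramesh [26]. We need a statement about partial covers.

PROOF OF LEMMA 3.2. Let $B=n^{10}$. The subsets are named by triples $(w,\sigma,j)$, where $w$ is a vertex, $\sigma\in\Sigma$, and $1\le j\le B\deg(w)$. There are $p$ of them.

Generate $N=2^{8t+5}p$ points independently, as follows. Choose uniformly an edge $e=(u,v)$, a set $A\subseteq\Sigma$, and a number $j(w,\sigma)\le B\deg(w)$ for each pair $(w,\sigma)$. Put the point in $(u,\sigma,j(u,\sigma))$ whenever $\pi_e(\sigma)\in A$, and in $(v,\sigma,j(v,\sigma))$ whenever $\sigma\notin A$. Note that $N\le32ns^{1.1}=O(n^{13.1})$.

(i) A point belongs to at most $2n$ subsets. Another point belongs to three specified ones with probability at most $B^{-3}$. So some two points share three subsets with probability at most $N^2(2n)^3B^{-3}=O(n^{-0.8})$.

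(ii) Given a labeling that satisfies all edges, take all triples $(w,\sigma,j)$ in which $\sigma$ is the label of $w$. There are $2|E|B=s$ of them. A point is covered through $u$ if the label of $v$ lies in $A$, and through $v$ otherwise.

(iii) Fix a choice of at most $ts$ subsets. While generating a point, let $L_w$ be the set of $\sigma$ for which $(w,\sigma,j(w,\sigma))$ is chosen. These lists are independent of $e$ and $A$. The mean of $|L_u|+|L_v|$ is at most $ts/(B|E|)=2t$. Thus $|L_u|+|L_v|\le8t$ with probability at least $3/4$.

Label each vertex by a uniform element of its list, or arbitrarily if the list is empty. If $|L_u|+|L_v|\le8t$ and $\pi_e(L_u)$ meets $L_v$, this satisfies $e$ with probability at least $1/(16t^2)$. That event therefore has probability at most $16t^2(\log n)^{-3}$, which is at most $1/4$ for large $n$.

So, with probability at least $1/2$, the sets $\pi_e(L_u)$ and $L_v$ are disjoint and have at most $8t$ elements in all. In that case $A$ contains $L_v$ and avoids $\pi_e(L_u)$ with probability at least $2^{-8t}$, and the point is then uncovered.

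The expected number of uncovered points is thus at least $2^{-8t-1}N=16p$. By the Chernoff bound, fewer than $8p=2^{-8t-2}N$ are uncovered with probability at most $e^{-2p}$. There are at most $2^p$ choices of subsets, and $2^pe^{-2p}\le e^{-p}$. □

PROOF OF LEMMA 3.3. We remove the hyperplanes one at a time. Condition on those already removed, and let $\nu$ be uniform on the rest of $J$. Since $s\le q/2$, we have $\nu\le2\mu$.

Let $g$ be the next hyperplane, and let $g'$ be an independent copy of it. We compare $\nu^m$ with the average over $g$ of $\nu(\cdot\mid J-g)^m$. Expanding the square of the likelihood ratio gives the $\chi^2$ divergence
$$\chi^2=\mathbf E(1+\rho)^m-1,\qquad \rho=\frac{\xi}{(1-\nu(g))(1-\nu(g'))},\qquad \xi=\nu(g\cap g')-\nu(g)\nu(g').$$
Every hyperplane has $\nu$-measure at most $2/q$. Hence $|\rho|\le2|\xi|\le4/q$ for large $q$, and
$$\chi^2\le m\,e^{4m/q}\,\mathbf E|\rho|\le2m\,q^{k/4}\,\mathbf E|\xi| .$$

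Put $\psi=I_g-1/q$ and $\psi'=I_{g'}-1/q$, so that $\xi=\int\psi\psi'\,d\nu-\int\psi\,d\nu\int\psi'\,d\nu$. If $z\ne z'$, the pair $(\alpha\cdot z+\beta,\ \alpha\cdot z'+\beta)$ is uniform on $\mathbf F_q^2$. Thus $\mathbf E\,\psi(x)\psi(x')=0$ whenever $x$ and $x'$ have different $z$-components. Otherwise this expectation has absolute value at most 1.

Two independent points from $\nu$ have equal $z$-components with some probability $\omega\le2q^{-k}$. It follows that both $\int\psi\,d\nu$ and $\int\psi\psi'\,d\nu$ have mean square at most $\omega$. Therefore
$$\mathbf E|\xi|\le\sqrt\omega+\omega\le3q^{-k/2},\qquad \chi^2\le6m\,q^{-k/4}\le6m\,q^{-4}.$$
Total variation distance is at most $\frac12\sqrt{\chi^2}$. Averaging over the conditioning and summing over the $s\le q/2$ steps gives a distance at most $\sqrt m/q=o(1)$. □

### A3. *Proofs of Lemmas 4.2 and 4.3*

PROOF OF LEMMA 4.2. Fix $c_1,\dots,c_{t+1}$, and let $p(y)$ be the $Q$-probability of the signature $y$. Join two signatures of positive probability if they differ in exactly one coordinate. The signatures have VC dimension at most $D$, so this graph can be oriented with all outdegrees at most $D$ [20].

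Let each $c_j$ in turn play the role of $c_{t+1}$. The $t+1$ probabilities of separation sum to
$$\sum_{\text{edges }yy'}\frac{2p(y)p(y')}{p(y)+p(y')}\le2\sum_{\text{edges }yy'}\min(p(y),p(y'))\le2D,$$
where the last step charges each edge to its tail. Since the concepts are exchangeable, the lemma follows. □

PROOF OF LEMMA 4.3. (i) Consider the signatures of $ls$ concepts as a family of sets. By the shifting lemma [1, 14], there is a family of the same cardinality that is closed under taking subsets, and that has no more traces than the original on any set of coordinates. Its members have at most $D$ elements, since each is shattered by the original family.

A random set of $s\ge2D$ coordinates contains a given member with probability at least $((s-D)/(ls))^D\ge(2l)^{-D}$. The members it contains are distinct traces, so there are at most $\Pi^*_C(s)$ of them. Taking expectations proves (i).

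(ii) The argument is a fractional form of the low-crossing construction of Chazelle and Welzl [7]. Let $Y$ be a set of $N$ points shattered by $B_t$. Let $\mathcal P$ be the compact convex set of distributions on pairs $(x,x')\in Y^2$ under which $x=x'$ has probability at most $\Pi^*_C(8Dt)/N$.

Let $\nu$ be any distribution on representatives of the traces of $C$ on $Y$. Apply Lemma 4.2 with $Q$ uniform on $Y$ and $8Dt$ in place of $t$. Given the concepts, the probability that $x=x'$ is the number of cells meeting $Y$, divided by $N$. We obtain a member of $\mathcal P$ whose pair is separated by a $\nu$-random concept with probability at most $1/(4t)$.

By the minimax theorem, a single member of $\mathcal P$ has its pair separated by each concept with probability at most $1/(4t)$. Each set in $B_t$ then separates the pair with probability at most $1/4$. Since $Y$ is shattered, so does each subset of $Y$.

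A uniformly random subset of $Y$ separates the pair with probability $\frac12\Pr(x\ne x')$. Hence $\Pr(x=x')\ge1/2$, and $N\le2\,\Pi^*_C(8Dt)$. □
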